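\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tex}{t_{\mathrm{exit}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the range of validity of the kernel decay law\\ for deep networks with $L_2$ regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lewkowycz and Gur-Ari showed, assuming a conjecture on correlation functions, that the tangent kernel of an infinitely wide $k$-homogeneous network with $L_2$ parameter $\lambda$ decays as $e^{-2(k-1)\lambda t}$.
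We determine when this law holds at finite width.
For ReLU networks with $k\ge3$ layers of width $n$ we prove it unconditionally, with vanishing relative error at all times and all inputs, whenever $\lambda\gg n^{-(k-1)/k}$.
The error bound covers smooth convex losses, and involves neither the number of samples nor the smallest kernel eigenvalue.
We also prove that the condition on $\lambda$ is necessary.
Below this scale the network fits generic data and keeps the fit forever.
For MSE loss the law then breaks down at time $(\log n)/(2k\lambda)+O(1/\lambda)$, after which the kernel remains of order $n^{-(k-1)/k}$.
\end{abstract}

\section{Introduction}

Adding the penalty $\frac\lambda2\|\theta\|^2$ to a linear least squares problem turns it into ridge regression.
Without the penalty, a wide neural network trains like a linear model, governed by a constant Neural Tangent Kernel (NTK) \citep{jacot18}.
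These two facts do not combine in the obvious way, because the penalty shrinks the weights and the kernel shrinks with them.

For a network that is homogeneous of degree $k$ in its parameters, Theorem~1 of \citet{lg20} describes this effect. At infinite width, the kernel $\Theta_t$ and the network function $f_t$ obey
\begin{equation}\label{eq:law}
\Theta_t=e^{-2(k-1)\lambda t}\,\Theta_0,\qquad
\frac{df_t(x)}{dt}=-\frac{e^{-2(k-1)\lambda t}}{N}\sum_{j=1}^N\Theta_0(x,x_j)\,\ell'(f_t(x_j),y_j)-k\lambda f_t(x),
\end{equation}
where $(x_j,y_j)$ are the training samples and $\ell$ is the sample loss.\footnote{We average the loss over the samples, while they sum it. The conventions are related by $(t,\lambda)\mapsto(Nt,\lambda/N)$.}
We call \eqref{eq:law} the \emph{kernel decay law}.
Their derivation assumes the conjecture of \citet{dg20}, and matches time derivatives at $t=0$ as the width tends to infinity with $\lambda$ and the data fixed.
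The law predicts that the network eventually forgets its training set.
Their experiments indicate that finite networks need not do so, and they left the finite-width theory open.
In this paper we find the widths, penalties and times for which the law is true.

\subsection{Our contribution}

We consider gradient flow on networks with $k$ layers of width $n$, in NTK parameterization, with activations such as ReLU and leaky ReLU.
\begin{enumerate}
\item For $k\ge3$ and $\lambda\gg n^{-(k-1)/k}$, the law holds for all $t\ge0$ and all inputs in the unit ball, with an explicit relative error (Theorem~\ref{thm:main}). No conjecture is assumed. The training set may be arbitrarily large and its kernel matrix may be singular. For $k=2$ the same holds for times $t\ll\sqrt n$.
\item For MSE loss we bound the distance between the network and the solution of \eqref{eq:law} over the same range of times (Theorem~\ref{thm:mse}).
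\item For $\lambda\le c\,n^{-(k-1)/k}$ the law fails on generic data: the training loss becomes nearly optimal and stays so forever (Theorem~\ref{thm:below}). For MSE loss we locate the time of failure, and determine the size of the kernel at every time up to constant factors (Theorem~\ref{thm:floor}).
\end{enumerate}
Consequently, for $k\ge3$ the law holds uniformly in time on every training set \emph{if and only if} $\lambda n^{(k-1)/k}\to\infty$ (Corollary~\ref{cor:iff}).

\paragraph{Related works.}
Rescaling the weights to absorb the $L_2$ term is an idea of \citet{li20}.
The closest rigorous work is that of \citet{lyu24}, who use this rescaling for a fixed $C^2$ homogeneous model with zero initial output and initialization scale $\alpha\to\infty$.
Under a nondegeneracy assumption on the tangent features, they prove kernel behavior at time $(1-c)\lambda^{-1}\log\alpha$ and approach to a KKT point by time $(1+c)\lambda^{-1}\log\alpha$.
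Theorem~\ref{thm:floor} gives a transition of this kind for ReLU networks of growing width, within a window of length $O(1/\lambda)$.
\citet{xu26} prove kernel decay for two-layer ReLU networks with scalar inputs, on intervals of length $O(1/\lambda)$, assuming among other things that activation patterns do not change.
The correlation function conjecture was proved for polynomial activations by \citet{ag20}.
\citet{bp22} study $L_2$ regularization in the feature learning limit by field theory methods.

The exponent $(k-1)/k$ already appears in the analysis of fixed points of deep linear networks in the supplement of \citet{lg20}.
Conditions under which regularization forces the zero solution are given by \citet{ziyin22}, \citet{ey26} and \citet{kim26}, so collapse at large $\lambda$ is not new in itself.
Our results show that this scale also decides whether \eqref{eq:law} describes the whole trajectory, and whether a random initialization avoids collapse.
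In the latter direction, \citet{jacot24} prove lasting small training error for smooth activations when $\lambda\lesssim\|\theta_0\|^{-2}$.
For $k\ge3$, such a condition would read $\lambda\lesssim n^{-2}$ in our parameterization.

Our proofs follow the general scheme of lazy training \citep{chizat19}.
Lemma~\ref{lem:energy} extends to $\lambda>0$ the familiar $\sqrt t$ bound on the distance traveled by a gradient flow, used for example by \citet{bl23}.
The count of flipped activations in Lemma~\ref{lem:stable} follows \citet{als19}; see also \citet{arora19}.
We prove the version we need, which is uniform over inputs and has no $\log n$ factor.

\section{Theoretical results}

Fix an integer $k\ge2$. Let $\sigma(z)=az$ for $z\ge0$ and $\sigma(z)=bz$ for $z<0$, with $(a,b)\ne(0,0)$. The network is
\begin{equation}\label{eq:net}
f_\theta(x)=n^{-(k-1)/2}\,W_k\,\sigma\big(W_{k-1}\cdots\sigma(W_1x)\big),
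\end{equation}
where $W_1$ is $n\times d$, $W_k$ is $1\times n$, and the other matrices are $n\times n$.
The entries of $\theta_0$ are independent $\mathcal N(0,1)$ variables.
All inputs lie in the unit ball of $\bR^d$, and $d\le\sqrt n$.

We call a loss \emph{admissible} if each $\ell(\cdot,y)$ is nonnegative and convex, with a $1$-Lipschitz derivative $\ell'$.
Examples are the MSE loss $\frac12(f-y)^2$, the logistic loss and the Huber loss.
Let $L(f)=\frac1N\sum_j\ell(f(x_j),y_j)$, so that $L(0)$ is the loss of the zero function.
Functions on the training set are treated as vectors in $\bR^N$, with inner product $\ip{v}{w}_N=\frac1N\sum_jv_jw_j$ and norm $\|\cdot\|_N$.

To define the flow at the kinks of $\sigma$, let $\cJ(\theta,x)$ be the convex hull of the gradients of $f_\theta(x)$ returned by backpropagation when each occurrence of $\sigma'(0)$ is given any value between $a$ and $b$.
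A \emph{trajectory} is a locally absolutely continuous path $\theta_t$, with a choice $J_t(x)\in\cJ(\theta_t,x)$ that is measurable in $t$, such that for almost every $t$
\begin{equation}\label{eq:flow}
\dot\theta_t=-G_t-\lambda\theta_t,\qquad G_t=\frac1N\sum_jr_{t,j}J_t(x_j),\qquad r_{t,j}=\ell'(f_t(x_j),y_j).
\end{equation}
Here $f_t=f_{\theta_t}$, and the kernel is $\Theta_t(x,x')=\ip{J_t(x)}{J_t(x')}$.
Trajectories exist for all time, and our results apply to every one of them.

The error up to a time $T\in[0,\infty]$ is controlled by
\begin{equation}\label{eq:eps}
\varepsilon=\frac{\rho}{\sqrt n},\qquad
\rho=\sqrt B\cdot\begin{cases}1+\lambda^{-k/(2k-2)},&k\ge3,\\ 1+\lambda^{-1}+(T-t_\lambda)_+,&k=2,\end{cases}
\qquad t_\lambda=\frac{(\log(1/\lambda))_+}{2(k-1)\lambda},
\end{equation}
where $B=\max\{1,L(0),L(f_0)\}$.
Admissible losses satisfy $L(f_0)\le2L(0)+\|f_0\|_N^2$, and $\mathbb E f_0(x)^2$ is bounded.
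So for data chosen independently of $\theta_0$ with bounded $L(0)$, the quantity $B$ is bounded in probability, uniformly in $n$ and $N$.

\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $k$ and $\sigma$, such that with probability at least $1-Ce^{-cn^{2/3}}$ the following holds simultaneously for all training sets, admissible losses, $\lambda>0$ and $T$ with $\varepsilon\le c$.
For all $t\le T$ and all inputs $x,x'$,
\begin{equation}\label{eq:kernel}
\Theta_t(x,x')=e^{-2(k-1)\lambda t}\big[\Theta_0(x,x')+\cE_t(x,x')\big],\qquad
|\cE_t(x,x')|\le\delta:=C\varepsilon^{2/3}\log(1/\varepsilon),
\end{equation}
and $|f_t(x)|\le C\sqrt n\,e^{-k\lambda t}$. For each $x$ and almost every $t\le T$,
\begin{equation}\label{eq:function}
\frac{df_t(x)}{dt}=-\frac{e^{-2(k-1)\lambda t}}{N}\sum_j\big[\Theta_0(x,x_j)+\cE_t(x,x_j)\big]\,r_{t,j}-k\lambda f_t(x).
\end{equation}
For $k\ge3$ one may take $T=\infty$.
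\end{theorem}

For $k\ge3$, fixed $\lambda$ and bounded $B$, the error is $O(n^{-1/3}\log n)$ at all times.
It tends to zero as long as $\lambda n^{(k-1)/k}\to\infty$.
For $k=2$ some restriction on $T$ is unavoidable; see Section~\ref{sec:one} of the supplementary material (SM), which contains all the proofs.

The main step is an inequality that holds for every homogeneous network at every width:
\begin{equation}\label{eq:key}
\|\theta_t-e^{-\lambda t}\theta_0\|^2\le kB/\lambda\qquad\text{for all }t\ge0 .
\end{equation}
Its right side does not involve $\|\theta_0\|^2$, which is of order $n^2$ for $k\ge3$.
By homogeneity, $e^{2(k-1)\lambda t}\Theta_t$ is the kernel at the point $u_t=e^{\lambda t}\theta_t$.
Until time $t_\lambda$, \eqref{eq:key} keeps $u_t$ within $O(\lambda^{-k/(2k-2)})$ of $\theta_0$.
Afterwards its speed is $O(e^{-(k-2)\lambda t})$, and for $k\ge3$ the remaining path has length of the same order.
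The kernel changes little over distances $o(\sqrt n)$, which gives the condition $\lambda\gg n^{-(k-1)/k}$.
Only this last step depends on the architecture. Section~\ref{sec:conv} carries it out for convolutional networks as well.

For MSE loss we can compare the solutions themselves.
Let $\bar f_t$ solve the second equation of \eqref{eq:law} with $\bar f_0=f_0$. On the training set this is the explicit solution in Theorem~2 of \citet{lg20}.
Let $K$ be the matrix with entries $\Theta_0(x_i,x_j)/N$, and decrease $c$ so that $\delta\le1/e$.

\begin{theorem}\label{thm:mse}
In the setting of Theorem~\ref{thm:main} with MSE loss, the following hold for all $t\le T$.
\begin{enumerate}
\item[(i)] Let $\eta=\delta\log(1/\delta)$ and $\cR(v)=\|\eta(K+\eta I)^{-1}v\|_N$. Then $\|f_t-\bar f_t\|_N\le C\big(\cR(y)+\cR(f_0)\big)$.
\item[(ii)] If $K\succeq\gamma I$ with $\gamma\ge2\delta$, then $|f_t(x)-\bar f_t(x)|\le C\sqrt B\,\delta/\gamma^2$ at every input $x$.
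\end{enumerate}
\end{theorem}

Here $\cR(v)$ is the training error of kernel ridge regression with target $v$ and ridge $\eta$. Part (i) needs no lower bound on the spectrum.

\paragraph{Below the threshold.}
We now fix $d$ and the training set, and let $n\to\infty$.
We call the problem \emph{generic} if $a\neq b$ and the training inputs are nonzero and pairwise non-parallel.
Let $L_*=\frac1N\sum_j\inf_z\ell(z,y_j)$.

\begin{theorem}\label{thm:below}
Consider a generic problem with an admissible loss, and let $\beta>0$.
There is $c>0$ such that, with probability tending to one, for all $0<\lambda\le c\,n^{-(k-1)/k}$,
\[
L(f_t)\le L_*+\beta\qquad\text{for all }t\ge n^{1/4}.
\]
If $L_*+\beta<L(0)$, then also $\liminf_{t\to\infty}\|f_t\|_N>0$ and $\liminf_{t\to\infty}\max_j\Theta_t(x_j,x_j)>0$.
\end{theorem}

This statement extends to times when the initialization has decayed away and no kernel approximation is available.
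The proof uses the fact that each layer of $G_t$ has rank at most $N$, so the old weights affect the loss through their operator norms only.
For MSE loss there is a more precise picture.

\begin{theorem}\label{thm:floor}
Consider a generic problem with MSE loss and $Y=\|y\|_N>0$. Set
\[
\lambda_c=\Big(\frac{Y^2}{n}\Big)^{(k-1)/k},\qquad t_c=\frac{\log(n/Y^2)}{2k\lambda}.
\]
There are $c,C>0$, depending on $k$, $\sigma$ and the inputs but not on the labels, such that the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] For all $\lambda>0$, all $t\le t_c-C/\lambda$ and all inputs $x,x'$,
\[
\big|e^{2(k-1)\lambda t}\Theta_t(x,x')-\Theta_0(x,x')\big|+B^{-1/2}|f_t(x)-\bar f_t(x)|\le Ce^{-k\lambda(t_c-t)/2}.
\]
\item[(ii)] For all $0<\lambda\le c\lambda_c$ and all $t\ge0$,
\begin{equation}\label{eq:floor}
c\big(e^{-2(k-1)\lambda t}+\lambda_c\big)\le\frac1N\sum_j\Theta_t(x_j,x_j)\le C\big(e^{-2(k-1)\lambda t}+\lambda_c\big),
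\end{equation}
and $\|f_t-y\|_N^2\le CY^2\lambda/\lambda_c$ for all $t\ge t_c$.
\end{enumerate}
\end{theorem}

The two terms in \eqref{eq:floor} are equal at $t=t_c$.
So for $\lambda\le c\lambda_c$, the relative error of the law is exponentially small in $s$ at time $t_c-s/\lambda$, and exponentially large in $s$ at time $t_c+s/\lambda$.
Combining Theorems~\ref{thm:main} and~\ref{thm:floor} gives an exact criterion.

\begin{corollary}\label{cor:iff}
Fix $d$, $k\ge3$ and $a\ne b$, and let $\lambda=\lambda_n>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\lambda_nn^{(k-1)/k}\to\infty$.
\item[(b)] For every training set and admissible loss, $\sup_{t,x,x'}|e^{2(k-1)\lambda t}\Theta_t(x,x')-\Theta_0(x,x')|\to0$ in probability.
\item[(c)] For every training set and admissible loss, $\lim_{t\to\infty}f_t=0$ with probability tending to one.
\end{enumerate}
\end{corollary}

\paragraph{One sample.}
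For a single sample, the constant in the threshold for collapse can be computed at any depth.

\begin{proposition}\label{prop:one}
Let $\sigma(z)=\max(z,0)$, and train with MSE loss on one sample with $\|x\|=1$ and $y>0$. Let
\[
\lambda_*=n^{-(k-1)/k}\sup_{0<v<y}v^{1-2/k}(y-v).
\]
If $\lambda>\lambda_*$ then $\theta_t\to0$. With probability tending to one, $\liminf_{t\to\infty}f_t(x)>0$ for all $0<\lambda<\lambda_*$.
\end{proposition}

\section{Discussion}

The validity of the kernel decay law is decided by the combination $\lambda n^{(k-1)/k}$.
When it is large and $k\ge3$, a finite network follows the law for its entire trajectory, including the final decay to zero.
When it is small, the network keeps its fit, and for MSE loss the kernel stops decaying at time $t_c$.
At fixed width $t_c$ is proportional to $1/\lambda$, as is the time of peak test accuracy measured by \citet{lg20}.
We have proved nothing about test accuracy, and it would be interesting to know whether the two times are related.

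Several questions remain open.
We do not claim that the exponent $2/3$ in \eqref{eq:kernel} is optimal.
The constants below the threshold depend on the training set, and for more than one sample we do not know whether collapse sets in at a single critical constant.
Our theorems do not treat normalization layers, max-pooling or finite learning rates.

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary material}
\appendix
\section{Details of theoretical results}

We first prove four deterministic lemmas and two lemmas about the initialization, and then the theorems.
Constants $c,C$ may change from line to line. Throughout,
\[
u_t=e^{\lambda t}\theta_t,\qquad \kappa_t=e^{-2(k-1)\lambda t},\qquad \tau_t=\int_0^t\kappa_s\,ds,\qquad (K_t)_{ij}=\frac{\Theta_t(x_i,x_j)}{N\kappa_t}.
\]
Thus $K_0=K$, $K_t\succeq0$ and $\|G_t\|^2=\kappa_t\ip{r_t}{K_tr_t}_N$.

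Put $A_l=W_l/\sqrt n$. The forward and backward passes are
\[
h^0=x,\quad z^l=A_lh^{l-1},\quad h^l=\sigma(z^l);\qquad
g^k=1,\quad p^l=A_{l+1}^\top g^{l+1},\quad g^l=D^lp^l,
\]
where $D^l=\operatorname{diag}\sigma'(z^l)$ with any allowed values at the kinks.
Then $f_\theta(x)=\sqrt n\,z^k$, and the block of the backpropagated gradient that corresponds to $W_l$ is $J^{(l)}=g^l(h^{l-1})^\top$.
The next lemma is standard; for its chain rule in greater generality see \citet{bp21}.

\begin{lemma}\label{lem:hom}
The sets $\cJ$ have the following properties.
\begin{enumerate}
\item[(H1)] $\cJ(\alpha\theta,x)=\alpha^{k-1}\cJ(\theta,x)$ for $\alpha>0$.
\item[(H2)] $\ip{J}{\theta}=kf_\theta(x)$ for $J\in\cJ(\theta,x)$.
\item[(H3)] Along an absolutely continuous path, for almost every $t$, $\frac{d}{dt}f_{\theta_t}(x)=\ip{J}{\dot\theta_t}$ for all $J\in\cJ(\theta_t,x)$.
\end{enumerate}
Moreover, each block of $J\in\cJ(\theta,x)$ has rank at most one, and
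\begin{equation}\label{eq:Jbounds}
\|J\|\le C\max_l\|A_l\|_\op^{k-1},\qquad |f_\theta(x)|\le\|J\|\,\|W_k\|.
\end{equation}
\end{lemma}

\begin{proof}
Positive scaling preserves the signs of the preactivations, which gives (H1).
Since $h^l=D^lz^l$, we have $\ip{g^l}{z^l}=\ip{g^{l+1}}{z^{l+1}}=z^k$.
Hence $\ip{J^{(l)}}{W_l}=f_\theta(x)$ for each $l$, which gives (H2) and the second bound in \eqref{eq:Jbounds}.
The first bound follows from the product form of $J^{(l)}$.
An absolutely continuous function has derivative zero almost everywhere on its zero set.
So for almost every $t$ we have $\dot h^l=D^l\dot z^l$ for every allowed $D^l$, which gives (H3).
These statements pass to convex combinations. So does the rank statement, because $h^{l-1}$ does not depend on the choices at the kinks.
\end{proof}

From \eqref{eq:flow} and (H1)--(H3) we obtain, for almost every $t$,
\begin{align}
\dot f_t(x)&=-\frac1N\sum_j\Theta_t(x,x_j)r_{t,j}-k\lambda f_t(x),\label{eq:fdot}\\
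\frac{d}{dt}L(f_t)&=\ip{G_t}{\dot\theta_t}=-\|G_t\|^2-k\lambda\ip{r_t}{f_t}_N,\label{eq:Ldot}\\
\dot u_t&=-\frac{e^{-(k-2)\lambda t}}{N}\sum_jr_{t,j}\hat J_t(x_j),\qquad \hat J_t(x):=e^{(k-1)\lambda t}J_t(x)\in\cJ(u_t,x).\label{eq:udot}
\end{align}
The next two lemmas use only (H1)--(H3), so they apply to any architecture with these properties.

\begin{lemma}\label{lem:energy}
For all $t\ge0$,
\[
\|r_t\|_N^2\le2L(f_t)\le2B,\qquad \int_0^te^{-\lambda(t-s)}\|G_s\|^2ds\le kB,\qquad
\|\theta_t-e^{-\lambda t}\theta_0\|^2\le kB\min\{t,1/\lambda\}.
\]
\end{lemma}

\begin{proof}
Convexity gives $\ip{r_t}{f_t}_N\ge L(f_t)-L(0)$.
By \eqref{eq:Ldot}, $Z_t=B-L(f_t)$ therefore satisfies $\dot Z_t+k\lambda Z_t\ge\|G_t\|^2$.
As $Z_0\ge0$ and $L\ge0$, it follows that $0\le Z_t\le B$.
Admissibility gives $0\le\ell(z-\ell'(z))\le\ell(z)-\frac12\ell'(z)^2$, which completes the first claim.
Integrating by parts,
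\[
\int_0^te^{-\lambda(t-s)}\|G_s\|^2ds\le Z_t-e^{-\lambda t}Z_0+(k-1)\lambda\int_0^te^{-\lambda(t-s)}Z_s\,ds\le kB .
\]
Finally, $\theta_t-e^{-\lambda t}\theta_0=-\int_0^te^{-\lambda(t-s)}G_s\,ds$, and the last claim follows by Cauchy--Schwarz.
\end{proof}

The right side of \eqref{eq:flow} defines an upper semicontinuous set-valued map with nonempty compact convex values.
Such an inclusion has local solutions \citep[Chapter~2]{ac84}, and the $J_t$ can be selected measurably.
Lemma~\ref{lem:energy} excludes blow-up, so solutions extend to all $t\ge0$.

\begin{lemma}\label{lem:move}
Suppose that $\|J\|\le M$ whenever $J\in\cJ(u,x_j)$ and $\|u-\theta_0\|\le R$.
Let $\rho$ be as in \eqref{eq:eps}. If $(\sqrt k+\sqrt2M)\rho<R$, then $\|u_t-\theta_0\|\le(\sqrt k+\sqrt2M)\rho$ for all $t\le T$.
\end{lemma}

\begin{proof}
For $t\le t_\lambda$ we have $\|u_t-\theta_0\|\le\sqrt{kB}\,\lambda^{-k/(2k-2)}$.
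For $\lambda\le1$ this follows from Lemma~\ref{lem:energy} and $e^{\lambda t_\lambda}=\lambda^{-1/(2k-2)}$. For $\lambda>1$ it holds because $t_\lambda=0$.
After $t_\lambda$, and as long as $\|u_t-\theta_0\|\le R$, \eqref{eq:udot} and Lemma~\ref{lem:energy} give $\|\dot u_t\|\le M\sqrt{2B}\,e^{-(k-2)\lambda t}$.
The integral of the exponential over $[t_\lambda,T]$ is $(T-t_\lambda)_+$ if $k=2$.
If $k\ge3$ it is at most $\lambda^{-1}e^{-(k-2)\lambda t_\lambda}\le\lambda^{-k/(2k-2)}$.
So the claimed bound holds until time $T$ or until $\|u_t-\theta_0\|$ first equals $R$. The hypothesis rules out the second possibility.
\end{proof}

The following lemma controls the loss after the kernel approximation has failed.

\begin{lemma}\label{lem:trap}
Fix $t_0\ge0$, and let $\Lambda=\sqrt{kN}\max_l\|W_l(t_0)\|_\op$. For all $t\ge t_0$,
\[
\Big(L(f_t)+\frac\lambda2\big\|\theta_t-e^{-\lambda(t-t_0)}\theta_{t_0}\big\|^2\Big)^{1/2}\le L(f_{t_0})^{1/2}+2\sqrt\lambda\,\Lambda .
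\]
\end{lemma}

\begin{proof}
Shift time so that $t_0=0$. Let $V_t=\theta_t-e^{-\lambda t}\theta_0$ and $E_t=L(f_t)+\frac\lambda2\|V_t\|^2$.
Then $\dot V=-G-\lambda V$ and $\dot\theta=\dot V-\lambda e^{-\lambda t}\theta_0$, so
\[
\dot E=\ip{G}{\dot\theta}+\lambda\ip{V}{\dot V}=-\|\dot V\|^2-\lambda e^{-\lambda t}\ip{G}{\theta_0}.
\]
Each block of $G$ has rank at most $N$, so its nuclear norm is at most $\sqrt N$ times its Frobenius norm.
Summing over the $k$ blocks gives $|\ip{G}{\theta_0}|\le\Lambda\|G\|\le\Lambda(\|\dot V\|+\sqrt{2\lambda E})$. Therefore
\[
\dot E\le\tfrac14\lambda^2\Lambda^2e^{-2\lambda t}+\lambda\Lambda e^{-\lambda t}\sqrt{2\lambda E}.
\]
If $\Lambda=0$ we are done. Otherwise $H=(E+\lambda\Lambda^2/4)^{1/2}$ satisfies $\dot H\le(\frac14+\frac1{\sqrt2})\lambda^{3/2}\Lambda e^{-\lambda t}$.
Hence $\sqrt{E_t}\le H_0+\sqrt\lambda\,\Lambda\le\sqrt{E_0}+2\sqrt\lambda\,\Lambda$.
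\end{proof}

\begin{lemma}\label{lem:stable}
There are $c_0,c,C>0$, depending only on $k$ and $\sigma$, such that with probability at least $1-Ce^{-cn^{2/3}}$ the following holds for all $\varepsilon\in[n^{-1/2},c_0]$ and all inputs $x,x'$.
The weight matrices of any $u$ with $\|u-\theta_0\|\le\varepsilon\sqrt n$ have operator norm at most $4\sqrt n$, and the set
\[
\big\{\ip{J}{J'}:\ \|u-\theta_0\|\le\varepsilon\sqrt n,\ J\in\cJ(u,x),\ J'\in\cJ(u,x')\big\}
\]
has diameter at most $C\varepsilon^{2/3}\log(1/\varepsilon)$.
\end{lemma}

\begin{proof}
By homogeneity in the input we may assume $\|x\|=\|x'\|=1$.
By bilinearity we may assume that $J,J'$ are backpropagated gradients.
Let $\mathcal X$ be an $n^{-1/2}$-net of the sphere with $|\mathcal X|\le(3\sqrt n)^d$.
In this proof a bar denotes a quantity evaluated at $\theta_0$ and at a point of $\mathcal X$, with $\sigma'(0)=a$.
For $l\le l'<k$ let
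\[
\bar P^{l,l'}=\bar D^l\bar A_{l+1}^\top\cdots\bar D^{l'-1}\bar A_{l'}^\top,\qquad \bar P^{l,l}=I .
\]

\emph{Step 1: the good event.}
We claim that, with the stated probability, the following hold for all $\bar x,\bar x'\in\mathcal X$, all $l\le l'<k$ and all integers $m\in[n^{2/3},n]$.
\begin{enumerate}
\item[(a)] The matrices $\bar A_1,\dots,\bar A_k$ have operator norm at most $3$.
\item[(b)] At most $Cm$ coordinates of $\bar z^l(\bar x)$ have absolute value at most $mn^{-3/2}$.
\item[(c)] If $v=\bar p^l(\bar x)$ or $v=\bar P^{l,l'}(\bar x)^\top\bar g^l(\bar x')$, then the restriction of $v$ to any set $S$ of at most $m$ coordinates satisfies $\|v_S\|^2\le C\frac mn\log\frac{en}m$.
\end{enumerate}
The standard bound on the norm of a Gaussian matrix gives (a) with probability at least $1-ke^{-n/2}$.

Given the earlier layers, the coordinates of $\bar z^l$ are independent $\mathcal N(0,\|\bar h^{l-1}\|^2/n)$ variables.
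By Hoeffding's inequality, except with probability $e^{-cn}$, at least $n/10$ coordinates of $\bar h^l$ have absolute value at least $\max(|a|,|b|)\|\bar h^{l-1}\|/\sqrt n$.
Inductively, $\|\bar h^l\|\ge c$ for all $l<k$.
Given $\|\bar h^{l-1}\|\ge c$, the count in (b) is binomial with mean $O(m)$.
By the Chernoff bound it exceeds $Cm$ with probability at most $e^{-m}$, for $C$ large.

Each vector in (c) has the form $Q\bar A_k^\top$, where $Q$ depends only on the first $k-1$ layers, and $\|Q\|_\op\le C$ if these layers satisfy (a).
Condition on such layers. For $|S|=m$, the norm $\|v_S\|$ is a $Cn^{-1/2}$-Lipschitz function of $W_k$ with mean at most $C\sqrt{m/n}$.
By Gaussian concentration it exceeds $C(\sqrt m+s)/\sqrt n$ with probability at most $e^{-s^2/2}$.
Take $s^2=4m\log(en/m)$. There are at most $(en/m)^m$ sets $S$, so (c) fails for a given $v$ and $m$ with probability at most $e^{-m}$.

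The number of choices of $\bar x,\bar x',l,l',m$ is $e^{O(\sqrt n\log n)}$, so a union bound proves the claim.
The rest of the proof is deterministic. The bound $4\sqrt n$ follows from (a) when $c_0\le1$.

\emph{Step 2: few activations flip.}
Let unbarred quantities be evaluated at $(u,x)$, and barred ones at a nearest net point $\bar x$.
We have $\|x-\bar x\|\le\varepsilon$ and $\|A_l-\bar A_l\|_\op\le\varepsilon$.
All the vectors $h^l,p^l,g^l$ have norm at most $C$, and induction on $l$ gives
\begin{equation}\label{eq:forward}
\|z^l-\bar z^l\|+\|h^l-\bar h^l\|\le C\varepsilon .
\end{equation}
Let $S_l=\{i:D^l_{ii}\ne\bar D^l_{ii}\}$ and $m=\lceil\varepsilon^{2/3}n\rceil\ge n^{2/3}$.
If $i\in S_l$ then $|\bar z^l_i|\le|z^l_i-\bar z^l_i|$.
So either $|\bar z_i^l|\le mn^{-3/2}$ or $|z^l_i-\bar z^l_i|>mn^{-3/2}$.
By (b) and \eqref{eq:forward},
\[
|S_l|\le Cm+C\varepsilon^2n^3/m^2\le C'm ,
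\]
and $C'm\le n$ if $c_0$ is small.
Put $\omega=\varepsilon^{1/3}\sqrt{\log(1/\varepsilon)}$. Then every vector listed in (c) has norm at most $C\omega$ on each of the sets $S_1,\dots,S_{k-1}$.

\emph{Step 3: the backward pass.}
The vector $\xi^l=(D^l-\bar D^l)p^l$ is supported on $S_l$. With $O(\cdot)$ referring to the Euclidean norm,
\begin{gather*}
g^l-\bar g^l=\xi^l+\bar D^l(p^l-\bar p^l),\qquad
p^l-\bar p^l=\bar A_{l+1}^\top(g^{l+1}-\bar g^{l+1})+O(\varepsilon),\\
\|\xi^l\|\le C\big(\|\bar p^l_{S_l}\|+\|p^l-\bar p^l\|\big).
\end{gather*}
Downward induction from $g^k=\bar g^k$ gives $\|\xi^l\|+\|g^l-\bar g^l\|\le C\omega$, and
\[
g^l-\bar g^l=\sum_{l'=l}^{k-1}\bar P^{l,l'}(\bar x)\,\xi^{l'}+O(\varepsilon).
\]
Let $\bar x'$ be a net point nearest to $x'$. Since $\xi^{l'}$ is supported on $S_{l'}$, Step 2 gives
\[
\ip{g^l(x)-\bar g^l(\bar x)}{\bar g^l(\bar x')}=\sum_{l'}\ip{\xi^{l'}}{\bar P^{l,l'}(\bar x)^\top\bar g^l(\bar x')}+O(\varepsilon)=O(\omega^2).
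\]
The same holds with the two inputs exchanged, and the inner product of the two differences is also $O(\omega^2)$.
Thus $\ip{g^l(x)}{g^l(x')}=\ip{\bar g^l(\bar x)}{\bar g^l(\bar x')}+O(\omega^2)$.
Finally,
\[
\ip{J}{J'}=\sum_{l=1}^k\ip{g^l(x)}{g^l(x')}\ip{h^{l-1}(x)}{h^{l-1}(x')} .
\]
By \eqref{eq:forward}, this is within $O(\omega^2)$ of a number that depends only on $\theta_0,\bar x,\bar x'$.
\end{proof}

The last lemma is well known. Its proof uses the hyperplane argument of \citet{du19}.

\begin{lemma}\label{lem:gap}
For a generic problem there is $\gamma>0$, depending only on $k$, $\sigma$ and the inputs, such that $K\succeq\gamma I$ with probability tending to one.
\end{lemma}

\begin{proof}
The matrix $NK$ dominates the Gram matrix of the vectors $h^{k-1}(x_j)$.
By Chebyshev's inequality applied layer by layer, the Gram matrix of the $h^l(x_j)$ converges in probability to $\Sigma^l$, where $\Sigma^0_{ij}=\ip{x_i}{x_j}$ and $\Sigma^l=\mathbb E\,\sigma(Z)\sigma(Z)^\top$ with $Z\sim\mathcal N(0,\Sigma^{l-1})$.
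If $v^\top\Sigma^1v=0$, then $\sum_jv_j\sigma(\ip{w}{x_j})=0$ for all $w$.
At a point of the hyperplane $x_j^\perp$ that lies on none of the others, only the $j$th term has a kink, so $v_j=0$.
If $\Sigma^{l-1}\succ0$ and $v^\top\Sigma^lv=0$, then $\sum_jv_j\sigma(z_j)=0$ for all $z\in\bR^N$, so again $v=0$.
Hence $\Sigma^{k-1}\succ0$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
Work on the event of Lemma~\ref{lem:stable}.
By \eqref{eq:Jbounds}, Lemma~\ref{lem:move} applies with $R=c_0\sqrt n$ and a constant $M$, provided $c$ is small enough.
So $\|u_t-\theta_0\|\le C\varepsilon\sqrt n$ for $t\le T$, where $n^{-1/2}\le C\varepsilon\le c_0$.
Since $\kappa_t^{-1}\Theta_t(x,x')=\ip{\hat J_t(x)}{\hat J_t(x')}$ and $\hat J_t(x)\in\cJ(u_t,x)$, Lemma~\ref{lem:stable} gives \eqref{eq:kernel}.
Substituting in \eqref{eq:fdot} gives \eqref{eq:function}.
Finally, $|f_t(x)|=e^{-k\lambda t}|f_{u_t}(x)|\le C\sqrt n\,e^{-k\lambda t}$ by \eqref{eq:Jbounds}.
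\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:mse})]
We have $\|K_t-K\|_\op\le\delta$ and $\|K\|_\op\le C$. The residual $r=f-y$ obeys
\begin{equation}\label{eq:rdot}
\dot r=-\kappa_tK_tr-k\lambda r-k\lambda y ,
\end{equation}
and $\bar r=\bar f-y$ obeys the same equation with $K$ in place of $K_t$.

(i) Let $U(t,s)$ be the propagator of $\dot v=-\kappa_tK_tv$, and let $\bar U(t,s)=e^{-(\tau_t-\tau_s)K}$. Both are contractions. We have
\[
r_t=e^{-k\lambda t}U(t,0)(f_0-y)-k\lambda\int_0^te^{-k\lambda(t-s)}U(t,s)\,y\,ds,
\]
and likewise for $\bar r_t$. So it suffices to prove $\|(U-\bar U)(t,s)v\|_N\le C\cR(v)$ for all $v$ and $s\le t$.

Write $v=Kw+\eta w$, so that $\cR(v)=\eta\|w\|_N$. The term $\eta w$ contributes at most $2\cR(v)$.
For the other term, $\|e^{-\tau K}Kw\|_N\le C\|w\|_N/(1+\tau)$.
If $\tau_t-\tau_s\le1/\delta$, Duhamel's formula gives
\[
\|(U-\bar U)(t,s)Kw\|_N\le\delta\int_0^{1/\delta}\frac{C\|w\|_N}{1+\tau}\,d\tau\le C\eta\|w\|_N .
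\]
Otherwise choose $t'<t$ with $\tau_{t'}-\tau_s=1/\delta$.
Then $\|\bar U(t',s)Kw\|_N\le C\delta\|w\|_N$, and the last display gives $\|U(t',s)Kw\|_N\le C\eta\|w\|_N$.
Neither norm increases after $t'$, and $\delta\le\eta$, so the bound holds at time $t$ as well.

(ii) Now $K_t\succeq\frac\gamma2I$, so \eqref{eq:rdot} gives
\begin{equation}\label{eq:rnorm}
\frac{d}{dt}\|r_t\|_N\le-\Big(\frac\gamma2\kappa_t+k\lambda\Big)\|r_t\|_N+k\lambda\|y\|_N .
\end{equation}
Multiplying by $e^{k\lambda t}$ and integrating,
\begin{equation}\label{eq:I}
I_t:=\int_0^te^{-k\lambda(t-s)}\kappa_s\|r_s\|_N\,ds\le\frac2\gamma\big(e^{-k\lambda t}\|r_0\|_N+\|y\|_N\big)\le\frac{C\sqrt B}{\gamma}.
\end{equation}
On the training set, $\Delta=f-\bar f$ satisfies $\dot\Delta=-(\kappa_tK+k\lambda)\Delta-\kappa_t(K_t-K)r$. Hence $\|\Delta_t\|_N\le\delta I_t$.
For an arbitrary input $x$, let $\psi=(\Theta_0(x,x_j))_j$, so that $\|\psi\|_N\le C$, and put $\pi_t=\Delta_t(x)-\ip{K^{-1}\psi}{\Delta_t}_N$.
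The terms $\kappa_t\ip{\psi}{\Delta_t}_N$ cancel in $\dot\pi_t$, leaving
\[
|\dot\pi_t+k\lambda\pi_t|\le(1+C/\gamma)\,\delta\,\kappa_t\|r_t\|_N .
\]
Thus $|\Delta_t(x)|\le(1+2C/\gamma)\delta I_t$. The claim follows from \eqref{eq:I} and $\gamma\le\|K\|_\op\le C$.
\end{proof}

For the remaining proofs we take $n$ large, and work on the event that the conclusions of Lemmas~\ref{lem:stable} and~\ref{lem:gap} hold and $B\le\log n$.
This event does not depend on $\lambda$, and its probability tends to one.
Fix $c_1\le c_0$ so small that the diameter in Lemma~\ref{lem:stable} is at most $\gamma/2$ for $\varepsilon=c_1$.
Let $\tex\in(0,\infty]$ be the first time at which $\|u_t-\theta_0\|=c_1\sqrt n$. For $t\le\tex$,
\begin{equation}\label{eq:inside}
K_t\succeq\tfrac\gamma2I,\qquad \|\hat J_t(x)\|\le C,\qquad \max_l\|W_l(t)\|_\op\le4\sqrt n\,e^{-\lambda t}.
\end{equation}

\begin{proof}[Proof (Theorem~\ref{thm:below})]
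Subtracting constants from the sample losses, we may assume that each has infimum zero, so $L_*=0$.
Choose $\nu\in(0,1]$ and then $\zeta\in(0,c_1^2\nu/2)$ with $\sqrt\zeta+8\sqrt{kN\nu}\le\sqrt\beta$.
Choose $\phi\in\bR^N$ with $kL(\phi)\le\zeta/2$, and then $c\le\nu$ with $k^2c\|\phi\|_N^2/\gamma\le\zeta/2$.
Let $V_t=\theta_t-e^{-\lambda t}\theta_0$ and $E_t=L(f_t)+\frac\lambda2\|V_t\|^2$.

\emph{Step 1: the initial fit.}
Here we use only $\lambda=O(n^{-1/2})$, which gives $\lambda n^{1/4}\le1$.
For $t\le n^{1/4}$, Lemma~\ref{lem:energy} gives $\|u_t-\theta_0\|\le e\sqrt{kBt}=o(\sqrt n)$, so $\tex>n^{1/4}$.
It also gives $\int_0^{n^{1/4}}\|G_t\|^2dt\le ekB$.
On this interval $\|G_t\|^2\ge\frac\gamma2e^{-2k}\|r_t\|_N^2$.
So at some time $t_1\le n^{1/4}$ we have $\|r_{t_1}\|_N^2\le Cn^{-1/4}\log n$.

A convex $C^1$ function $\ell$ on $\bR$ with infimum zero satisfies $\ell(z_i)\to0$ whenever $\ell'(z_i)\to0$.
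Indeed, along a subsequence either $z_i$ converges to a minimizer, or $z_i\to\pm\infty$ and $\ell$ decreases to its infimum in that direction.
Hence $L(f_{t_1})=o(1)$.
Also $\lambda\|V_{t_1}\|^2\le k\lambda Bn^{1/4}=o(1)$.
These bounds are uniform in $\lambda$ and in the trajectory, so $E_{t_1}\le\zeta$ for large $n$.

\emph{Step 2: the weights shrink while the fit is kept.}
Let $t_0$ be the first time $t\ge t_1$ with $\lambda ne^{-2\lambda t}\le\nu$.
We claim that $t_0<\tex$ and that $E_t\le\zeta$ on $[t_1,t_0]$.
If $t_0=t_1$ this is Step 1.
Otherwise, for $t\le t_0$ we have $e^{2\lambda t}\le\lambda n/\nu\le n^{1/k}$, and so $\lambda/\kappa_t\le c$.

Convexity gives $-\ip{r}{f}_N\le L(\phi)-L(f)+\|r\|_N\|\phi\|_N$.
For $t_1\le t\le\min(t_0,\tex)$, using \eqref{eq:Ldot} and \eqref{eq:inside},
\begin{align*}
\dot E&=-\|G\|^2-\lambda\ip{V}{G}-\lambda^2\|V\|^2-k\lambda\ip{r}{f}_N\\
&\le-\tfrac12\|G\|^2-\tfrac12\lambda^2\|V\|^2+k\lambda\big(L(\phi)-L(f)+\|r\|_N\|\phi\|_N\big)\\
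&\le-\lambda E+k\lambda L(\phi)-\tfrac\gamma4\kappa_t\|r\|_N^2+k\lambda\|r\|_N\|\phi\|_N\\
&\le-\lambda E+k\lambda L(\phi)+\frac{k^2\lambda^2\|\phi\|_N^2}{\gamma\kappa_t}\le-\lambda(E-\zeta).
\end{align*}
So $E_t\le\zeta$ on this interval, and there
\[
\|u_t-\theta_0\|^2=e^{2\lambda t}\|V_t\|^2\le\frac{\lambda n}{\nu}\cdot\frac{2\zeta}{\lambda}<c_1^2n .
\]
This proves the claim.

\emph{Step 3: all later times.}
By \eqref{eq:inside}, $\lambda\max_l\|W_l(t_0)\|_\op^2\le16\nu$.
Lemma~\ref{lem:trap} gives $L(f_t)^{1/2}\le\sqrt\zeta+8\sqrt{kN\nu}\le\sqrt\beta$ for $t\ge t_0$.
Together with Step 2, this shows $L(f_t)\le\beta$ for all $t\ge t_1$.
If $\beta<L(0)$, continuity of $L$ keeps $\|f_t\|_N$ away from zero.
Since $\|W_k(t)\|$ is bounded in $t$ by Lemma~\ref{lem:energy}, \eqref{eq:Jbounds} keeps $\max_j\Theta_t(x_j,x_j)$ away from zero too.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:floor})]
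In this proof the constants do not depend on the labels, although the required size of $n$ does.

(i) Let $\chi_t=e^{-k\lambda(t_c-t)}=Ye^{k\lambda t}/\sqrt n$.
The bounds \eqref{eq:rnorm} and \eqref{eq:I} need only $K_t\succeq\frac\gamma2I$, so they hold up to $\tex$.
For $t\le\min(t_c,\tex)$, \eqref{eq:udot} and \eqref{eq:inside} give
\[
\frac{\|u_t-\theta_0\|}{\sqrt n}\le\frac{C}{\sqrt n}\int_0^te^{-(k-2)\lambda s}\|r_s\|_N\,ds
=\frac{Ce^{k\lambda t}I_t}{\sqrt n}\le C\Big(\frac{\|r_0\|_N}{\sqrt n}+\chi_t\Big)\le C_2\chi_t^{9/10},
\]
with $C_2\ge1$. The last step uses $\chi_t\le1$ and $\|r_0\|_N/\sqrt n\le\sqrt{2\log n/n}\le(Y/\sqrt n)^{9/10}\le\chi_t^{9/10}$.
Choose a constant $s_0>0$ with $C_2e^{-9ks_0/10}<c_1$, and let $t_0=t_c-s_0/\lambda$. Then $0<t_0<\tex$.
For $t\le t_0$, Lemma~\ref{lem:stable} with $\varepsilon=C_2\chi_t^{9/10}$ bounds the kernel error on $[0,t]$ by $C\chi_t^{1/2}$.
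The proof of Theorem~\ref{thm:mse}(ii), with this bound in place of $\delta$, gives the estimate for $f_t-\bar f_t$.

(ii) For $t\le t_0$ we have $\kappa_t\ge\kappa_{t_c}=\lambda_c$ and $\frac1N\sum_j\Theta_t(x_j,x_j)=\kappa_t\operatorname{tr}K_t$. So \eqref{eq:floor} follows from \eqref{eq:inside} at these times.
On the same interval, \eqref{eq:rnorm} implies
\[
\frac d{dt}\|r_t\|_N\le-\frac\gamma2\kappa_t\Big(\|r_t\|_N-\frac{2k\lambda Y}{\gamma\lambda_c}\Big).
\]
Since $\kappa_{t_0}\le C\lambda_c\le\frac12$, we have $\tau_{t_0}\ge1/(4k\lambda)$, and hence $e^{-\gamma\tau_{t_0}/2}\le C\lambda$.
Also $\|r_0\|_N\le Y/\lambda_c$ for large $n$. Therefore $\|r_{t_0}\|_N\le CY\lambda/\lambda_c$.

Next, $ne^{-2\lambda t_c}=Y^2/\lambda_c$, so \eqref{eq:inside} gives $\max_l\|W_l(t_0)\|_\op^2\le CY^2/\lambda_c$.
For $\lambda\le\lambda_c$ and all $t\ge t_0$, Lemma~\ref{lem:trap} now yields
\[
\|f_t-y\|_N^2+\lambda\big\|\theta_t-e^{-\lambda(t-t_0)}\theta_{t_0}\big\|^2\le CY^2\lambda/\lambda_c .
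\]
This proves the bound on the residual. It also shows that for all $t\ge t_0$
\[
\max_l\|W_l(t)\|_\op^2\le CY^2/\lambda_c,\qquad\text{that is,}\qquad \max_l\|A_l(t)\|_\op^2\le C\lambda_c^{1/(k-1)} .
\]
The first bound in \eqref{eq:Jbounds} gives $\Theta_t(x,x)\le C\lambda_c$.
If $c$ is small enough then $\|f_t\|_N\ge Y/2$, and the second bound gives
\[
\frac1N\sum_j\Theta_t(x_j,x_j)\ge\frac{\|f_t\|_N^2}{\|W_k(t)\|^2}\ge c\lambda_c .
\]
As $\kappa_t\le C\lambda_c$ for $t\ge t_0$, this completes \eqref{eq:floor}.
\end{proof}

\begin{proof}[Proof (Corollary~\ref{cor:iff})]
Under (a), $\varepsilon=\sqrt B\,\big[n^{-1/2}+(\lambda_nn^{(k-1)/k})^{-k/(2k-2)}\big]$ tends to zero in probability, and Theorem~\ref{thm:main} gives (b) and (c).
If (a) fails, then $\lambda_nn^{(k-1)/k}\le M$ along a subsequence, for some $M$.
Take one unit input, and let $c$ be its constant in Theorem~\ref{thm:floor}.
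Choose the label $Y$ so that $cY^{2(k-1)/k}\ge M$.
Then $\lambda_n\le c\lambda_c$ along the subsequence.
With probability tending to one, \eqref{eq:floor} holds and, by the proof above, $\|f_t\|_N\ge Y/2$ for $t\ge t_c$.
So both (b) and (c) fail.
\end{proof}

\subsection{Convolutional networks}\label{sec:conv}

Consider a network with $P$ spatial positions, periodic boundary conditions and $n$ channels.
Its hidden layers are $z^l_s=A_l\Pi_sh^{l-1}$, where $A_l=W_l/\sqrt n$ and $\Pi_s$ concatenates the channel vectors in a window of $q$ positions around $s$.
The readout $f=\sqrt n\,A_kh^{k-1}$ is fully connected.
Fix $\rho_0>0$ and restrict all inputs to $\mathcal D=\{x:\|x\|\le1,\ \min_s\|\Pi_sx\|\ge\rho_0\}$.
Then Theorems~\ref{thm:main} and~\ref{thm:mse} hold, with constants that also depend on $P,q,\rho_0$.

Properties (H1)--(H3) and \eqref{eq:Jbounds} are proved as before, so only Lemma~\ref{lem:stable} needs changes.
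Choose the net inside $\mathcal D$.
In the forward and backward passes, read $A_l$ as the convolution operator, whose norm is at most $\sqrt q$ times that of its filter matrix, and replace the bounds $3$ and $4$ by constants.
Prove (b) at each position separately. The window norms are bounded below by the same induction, which now starts from $\rho_0$.
In (c), replace $\bar g^l(\bar x')$ by each of the $P^2$ vectors that carry its block $s'$ at position $s$ and vanish elsewhere. The number of coordinate sets becomes at most $(ePn/m)^m$, which affects only the constant.
Step 3 then gives $\ip{g^l_s(x)}{g^l_{s'}(x')}=\ip{\bar g^l_s(\bar x)}{\bar g^l_{s'}(\bar x')}+O(\omega^2)$.
This suffices, because a convolutional layer contributes
\[
\sum_{s,s'}\ip{g^l_s(x)}{g^l_{s'}(x')}\ip{\Pi_sh^{l-1}(x)}{\Pi_{s'}h^{l-1}(x')}
\]
to the kernel.

\subsection{Analysis of a single sample}\label{sec:one}

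\begin{proof}[Proof (Proposition~\ref{prop:one})]
The first claim is a norm inequality of the kind used by \citet{ziyin22} and \citet{kim26}.
Let $m_t=\|\theta_t\|^2/k$. By \eqref{eq:net} and the AM--GM inequality, $|f|^{2/k}\le n^{-(k-1)/k}m$.
Hence $(y-f)f\le\lambda_*n^{(k-1)/k}|f|^{2/k}\le\lambda_*m$.
By (H2),
\[
\dot m=2(y-f)f-2\lambda m\le-2(\lambda-\lambda_*)m ,
\]
so $\theta_t\to0$ if $\lambda>\lambda_*$.

For the second claim, ReLU satisfies $D^lh^l=h^l$, so $\ip{g^l}{h^l}=\ip{p^l}{h^l}=f/\sqrt n$ for $l<k$. This identity also holds for convex combinations of the $g^l$.
Since $g^k=1$ and $\|h^0\|=1$, the AM--GM and Cauchy--Schwarz inequalities give
\[
\Theta(x,x)=\sum_{l=1}^k\|g^l\|^2\|h^{l-1}\|^2\ge k\Big(\prod_{l=1}^{k-1}\|g^l\|^2\|h^l\|^2\Big)^{1/k}\ge k\Big(\frac{f^2}{n}\Big)^{(k-1)/k}.
\]
So by \eqref{eq:fdot}, whenever $0<f<y$,
\[
\dot f\ge kf\big[n^{-(k-1)/k}f^{1-2/k}(y-f)-\lambda\big].
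\]
The function $v^{1-2/k}(y-v)$ decreases on $[y/2,y]$.
Thus for $\lambda<\lambda_*$ the bracket is positive near some level $f=v\in(0,y/2]$, and $f_t$ cannot cross this level downward.
Step 1 in the proof of Theorem~\ref{thm:below} provides a time at which $f_t=y+o(1)>v$.
\end{proof}

Finally, we show that Theorem~\ref{thm:main} cannot hold with $T=\infty$ when $k=2$.
Take $\sigma(z)=z$, $d=N=1$, $x=1$, $y\ne0$ and MSE loss.
The vectors $v_\pm=W_1\pm W_2^\top$ are almost surely nonzero at $t=0$. They evolve as $v_\pm(t)=e^{-\lambda t\pm S_t}v_\pm(0)$, where $S_t=n^{-1/2}\int_0^t(y-f_s)\,ds$. Moreover,
\[
\Theta_t=\frac{\|v_+\|^2+\|v_-\|^2}{2n},\qquad f_t=\frac{\|v_+\|^2-\|v_-\|^2}{4\sqrt n}.
\]
If $e^{2\lambda t}\Theta_t$ were bounded, then $S_t$ would be bounded and $f_t$ would tend to zero.
But $f_t\to0$ forces $|S_t|\to\infty$.
So $e^{2\lambda t}\Theta_t$ is unbounded, for every $n$ and every $\lambda>0$.

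\end{document}
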